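# A SADDLE POINT THAT ATTRACTS NEWTON'S METHOD FOR A SMOOTH OVERDETERMINED SYSTEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Dedieu and Shub asked whether an attracting fixed point of Newton's method for an overdetermined system must be a local minimum of the residual. We construct a real $C^\infty$ system of four equations in three unknowns for which a saddle of the residual is asymptotically stable. The system is analytic except at the saddle, where the invariant $\alpha_1$ takes the borderline value $1/2$. Real $C^\infty$ examples with $m$ equations, $n$ unknowns and injective derivative exist exactly when $m>n\ge3$.

## I. INTRODUCTION

Local convergence theorems for Newton's method with more equations than unknowns have been given by Dedieu and Shub [7], Dedieu and Kim [6], and Ferreira, Gonçalves and Oliveira [8], among others. They concern fixed points which attract at a linear rate or faster. Dedieu and Shub ask whether every attracting fixed point is a local minimum of the residual. We show that the answer is no for smooth real systems, and we determine the dimensions in which it is no.

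**A) Attracting fixed points: a saddle.** Let $f$ be a $C^2$ map from an open subset of $\mathbb R^n$ to $\mathbb R^m$, with injective derivative. Newton's method, also called the Gauss-Newton method, iterates

$$N_f(p)=p-Df(p)^\dagger f(p),\qquad Df^\dagger=(Df^*Df)^{-1}Df^*.$$

Its fixed points are the stationary points of $F=\|f\|^2$. We call a fixed point $\zeta$ *attracting* when it is asymptotically stable, that is:

1. for every neighborhood of $\zeta$, all Newton sequences starting close enough to $\zeta$ remain in that neighborhood, and
2. all Newton sequences starting close enough to $\zeta$ converge to $\zeta$.

The invariant

$$\alpha_1(f,\zeta)=\|Df(\zeta)^\dagger\|\,\|f(\zeta)\|\,\sup_{k\ge2}\left(\|Df(\zeta)^\dagger\|\frac{\|D^kf(\zeta)\|}{k!}\right)^{\frac1{k-1}}$$

depends only on the Taylor series at $\zeta$, so it makes sense for $C^\infty$ maps. Theorem 4 of [7] says that a fixed point with $2\alpha_1<1$ is attracting and is a strict local minimum of $F$. The question above follows that theorem. It is known that a fixed point at which $DN_f$ has spectral radius less than 1 is a strict local minimum; compare [5] and [6].

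Our example starts from the parabola $(t,t^2+a)$ of [7], at the period doubling value $a=1/2$. We rescale it to $(z,1+z^2/2)$ and spin it around the $z$-axis of $\mathbb R^4$. With $x\in\mathbb R^2$, $r=|x|$ and $z\in\mathbb R$, this gives the entire map

$$f_0(x,z)=\left(\Big(1+\frac{z^2}2\Big)e(x),\ z\right),\qquad e(x)=\left(\frac{\sin r}{r}\,x,\ \cos r\right)\in S^2 .$$

**Theorem 1.** *There is a $C^\infty$ map $f$ from a neighborhood of $0$ in $\mathbb R^3$ to $\mathbb R^4$, real analytic away from $0$ and with the same Taylor series at $0$ as $f_0$, such that*

1) *$Df(0)$ is injective and $0$ is an attracting fixed point of $N_f$,*

2) *there is a smooth surface $S$ through $0$ with $\|f(p)\|<\|f(0)\|$ for every $p\in S\setminus\{0\}$,*

3) *$\alpha_1(f,0)=1/2$ and $DN_f(0)=\operatorname{diag}(1,1,-1)$.*

Since $F(0,z)=1+2z^2+O(z^4)$, the origin is a saddle. Thus, for smooth systems, the hypothesis $2\alpha_1<1$ cannot be weakened to $2\alpha_1\le1$ in the conclusion about local minima, even if the fixed point is also assumed to be attracting.

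*Remark 1.* The systems of [7] are analytic. Our $f$ is not analytic at $0$, and Theorem 1 makes no assertion about maps which are analytic at the fixed point.

The mechanism is as follows. We first build a system whose Newton map preserves the plane $z=0$ and moves its points away from the origin. Off this plane, $z$ changes sign at each step, and an oscillation of sufficient amplitude carries the iterates inward along a spiral. We then make a very small change of unknowns. It adds a forcing term which alternates in sign with the iteration. The forcing drives every orbit with $x\neq 0$ away from the plane, regularly enough for the inward motion to prevail.

No such example exists for a gradient flow, because the function decreases along trajectories. Absil and Kurdyka [1] compare local minimality with stability alone for such flows, and Josz and Lai [9] do so for subgradient methods with small steps. Li [10] obtains attraction to a nonminimizing point for subgradient methods on a nonsmooth function. Mascarenhas [11] constructs divergent Gauss-Newton sequences with line searches.

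Three ideas in our construction come from elsewhere. The effect of a period two oscillation on slow variables is studied for gradient descent by Damian, Nichani and Lee [4]. The sensitivity of delayed loss of stability to nonanalytic terms is part of Neishtadt's theory [12]. Berger, Gourmelon and Helfter [3] use amplification of tiny perturbations to prescribe the return maps of diffeomorphisms close to the identity.

**B) Attracting fixed points: the obstructions.** The example is as small as possible in several respects.

**Theorem 2.** *Let $f$ be a $C^2$ map from an open subset of $\mathbb R^n$ to $\mathbb R^m$. Suppose that $Df(\zeta)$ is injective and that $\zeta$ is an attracting fixed point of $N_f$ which is not a strict local minimum of $F$. Then*

1) *$-1$ is an eigenvalue of $DN_f(\zeta)$,*

2) *$1$ is an eigenvalue of $DN_f(\zeta)$ of multiplicity at least two,*

3) *$m>n\ge3$ and $\|Df(\zeta)^\dagger\|^2\|f(\zeta)\|\,\|D^2f(\zeta)\|\ge1$.*

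**Theorem 3.** *Let $m\ge n\ge1$. A real $C^\infty$ system of $m$ equations in $n$ unknowns, with injective derivative and with an attracting fixed point of Newton's method which is not a local minimum of the residual, exists if and only if $m>n\ge3$.*

## II. THE PROOF OF THEOREM 1

Lemmas 1–5 construct a vector field $v$ for which the origin is an attracting fixed point of $\mathrm{id}-v$. Lemmas 6 and 7 allow us to write $v=Df^\dagger f$. We work near the origin throughout. A smooth map is *flat* at a point when it vanishes there with all its derivatives.

Identify $\mathbb R^2$ with $\mathbb C$. For $x\ne0$ put

$$R=1/|x|,\qquad \tau=\arg x-R \pmod{2\pi},\qquad u=R+\tau,$$

with $\tau\in[-\pi,\pi)$. Thus $x=e^{iu}/R$, and the level curves of $\tau$ are spirals. Let $T(R)=e^{\sqrt R}$. We use three scales,

$$w=e^{-R^{1/4}},\qquad \omega=1/T'(R)=2\sqrt R\,e^{-\sqrt R},\qquad \sigma=e^{-R}.$$

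The symbols $o$ and $O$ refer to $R\to\infty$, uniformly in the other variables. For every $j\ge1$,

$$w=o(R^{-j}),\qquad \omega=o(w^j),\qquad \sigma=o(\omega^j).\tag{1}$$

Fix a smooth $\pi$-periodic function $\chi$ with values in $[0,1]$, equal to $0$ on $[-\frac18,\frac18]$ and to $1$ on $[\frac14,\pi-\frac14]$. Put

$$P(x,z)=360\,\chi(\tau)\frac{z^2}{z^2+w^2},\qquad A(x)=-w^2\sin2\tau,\qquad h(z)=\frac{z(1-z^2/2)}{1+z^2}.$$

The function $h$ is odd and increasing on $[-\frac14,\frac14]$, and

$$z-\tfrac32z^3\le h(z)\le z-z^3\qquad(0\le z\le\tfrac14).\tag{2}$$

Define $R^+$ and $u^+$ by

$$T(R^+)=T(R)+P-1,\qquad T(u^+)=T(u)+P,$$

and let $\tau^+=u^+-R^+$. We set

$$X(x,z)=e^{iu^+}/R^+,\qquad Z(x,z)=-(1+A(x))h(z),$$

with $X(0,z)=0$ and $A(0)=0$. Finally, on $|\tau|<\pi$ we define the *clock*

$$\theta(x)=T(u)-T(R).$$

**Lemma 1.** *The maps $X-x$ and $A$ are smooth, and flat where $x=0$. Moreover,*

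1. *$\tau^+-\tau=\omega(1+o(1))$ and $R^+-R=\omega(P-1+o(1))$;*
2. *$\theta(X(x,z))=\theta(x)+1$ when $|\tau|\le\pi-\frac1{16}$ and $R$ is large.*

*Proof.* Near $\tau=\pm\pi$ we have $P=0$, so $X$ lies on the ray through $x$. The jump of $u$ therefore does not affect $X$, which is smooth for $x\ne0$.

The solution of $T(R^+)=T(R)+s$ is

$$R^+=R+2\sqrt R\,\ell+\ell^2,\qquad \ell=\log(1+se^{-\sqrt R}).$$

For bounded $s$ we get $R^+-R=\omega(s+o(1))$, and all derivatives of $R^+-R$ with respect to $(R,s)$ are $O(\omega)$. The same applies to $u^+-u$, and $\omega(u)=\omega(R)(1+o(1))$ because $|u-R|\le\pi$. This proves 1.

Each derivative of $R$, $u$ or $P$ with respect to $(x,z)$ is $O(w^{-j})$ for some $j$. Hence each derivative of $X-x$ is $O(\omega w^{-j})$ for some $j$. Each derivative of $A$ is $O(w^2R^j)$ for some $j$. Smoothness and flatness follow from (1).

For 2, note that $|\tau^+|<\pi$ by 1, and subtract the equations defining $R^+$ and $u^+$. □

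Assertion 2 holds exactly, whatever the value of $z$. This will keep the forcing in phase with the iteration. Put

$$b(x)=\begin{cases}\sigma\chi(\tau)\cos\pi\theta,&-\pi\le\tau\le0,\\ \sigma\chi(\tau)\sin\pi\theta,&0\le\tau<\pi,\end{cases}\qquad b(0)=0.$$

Each derivative of $b$ is $O(\sigma\omega^{-j})$ for some $j$, so $b$ is smooth and flat at $0$. Define

$$B(x,z)=(x,z+b(x)),\qquad v_0=(x-X,\ z-Z),\qquad v=(DB)^{-1}\,(v_0\circ B).$$

We study $\mathrm{id}-v$ through its conjugate $K=B\circ(\mathrm{id}-v)\circ B^{-1}$, and we write $y$ for the last coordinate on which $K$ acts.

**Lemma 2.** *We have $K(x,y)=(X(x,y),\ Z(x,y)+\kappa(x,y))$, where $\kappa(0,y)=0$ and*

$$\kappa=\begin{cases}-\sigma\chi(\tau)(2\cos\pi\theta-\pi\sin\pi\theta)+o(\sigma),&\tau\le0,\\ -\sigma\chi(\tau)(2\sin\pi\theta+\pi\cos\pi\theta)+o(\sigma),&\tau\ge0.\end{cases}$$

*In particular $|\kappa|\le4\sigma$ for large $R$.*

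*Proof.* With $X$ and $Z$ evaluated at $(x,y)$, we have

$$(\mathrm{id}-v)(x,y-b(x))=\big(X,\ Z-b(x)-Db(x)(X-x)\big).$$

Applying $B$ gives the stated form of $K$, with

$$\kappa=b(X)-b(x)-Db(x)(X-x).$$

For large $R$ this vanishes if $\tau$ is within $\frac1{16}$ of a multiple of $\pi$. Otherwise $b=\sigma\chi(\tau)\psi(\pi\theta)$ along the segment $[x,X]$, where $\psi$ is $\cos$ or $\sin$. Lemma 1 gives $b(X)=-b(x)+o(\sigma)$.

We have $|X-x|=O(\omega/R)$ and $D^2\theta=O(R^4/\omega)$. Taylor's formula and Lemma 1 then give

$$D\theta(x)(X-x)=1+O(R^2\omega)=1+o(1).$$

The derivative of $\sigma\chi(\tau)$, applied to $X-x$, is $O(\sigma R\omega)=o(\sigma)$. Therefore

$$\kappa=-\sigma\chi(\tau)\big(2\psi(\pi\theta)+\pi\psi'(\pi\theta)\big)+o(\sigma).$$

The last assertion follows from $4+\pi^2<16$. □

**Lemma 3.** *If $|x|$ is small and $|y|\le\frac14$, the last coordinate $y^+$ of $K(x,y)$ satisfies*

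$$|y^+|\le\max\big(|y|-\tfrac12|y|^3,\ 3w\big),$$

*with $w=0$ when $x=0$.*

*Proof.* By (2) and Lemma 2, $|y^+|\le|y|+w^2|y|-|y|^3+4\sigma$. If $|y|\ge2w$, each of $w^2|y|$ and $4\sigma$ is at most $\frac14|y|^3$. If $|y|\le2w$, the bound is at most $3w$. □

Along an orbit $(x_k,y_k)$ of $K$ we write $R_k$, $P_k$, $A_k$, $\kappa_k$ for the values at step $k$. We lift $\tau_k$ to $\mathbb R$, with the increments given by Lemma 1.

**Lemma 4.** *There is $R_*$ with the following property. Let $R_0\ge R_*$, $|y_0|\le\frac14$ and $\tau_0\in[-\pi,\pi)$. Then there is a first index $l$ with $\tau_l\ge\pi$, and*

1. *$\tau_l\le\pi+\frac18$, and $R_k\ge R_0-7$ and $|y_k|\le\frac14$ for $k\le l$;*
2. *if $\tau_0\le-\pi+\frac18$, then $R_l\ge R_0+1$.*

*Proof.* By Lemma 1,

$$R_{k+1}-R_k=(P_k-1+o(1))(\tau_{k+1}-\tau_k),\qquad 0\le P_k\le360.\tag{3}$$

Thus $R_k-R_0$ is bounded by an absolute constant until $\tau_k$ reaches $\pi$. During this time $w(R_k)$ and $\omega(R_k)$ equal their initial values up to factors $1+o(1)$. In this proof $w$ and $\omega$ denote the initial values. The increments of $\tau$ are $\omega(1+o(1))$, so $l$ exists. Assertion 1 follows from (3), Lemma 3 and $2\pi<7$.

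Now suppose $\tau_0\le-\pi+\frac18$. Let $\sigma_0=\min_{k\le l}\sigma(R_k)$. Since $\log(1/\sigma_0)=O(R_0)$, (1) gives

$$\log(1/\sigma_0)=o(w^2/\omega).\tag{4}$$

While $|\tau_k|\le\pi-\frac18$, the clock increases by exactly $1$ at each step. The two quantities

$$2\cos\pi\theta-\pi\sin\pi\theta,\qquad 2\sin\pi\theta+\pi\cos\pi\theta$$

therefore change sign at each step and keep their absolute values. Their squares add up to $4+\pi^2$, so one of them has absolute value greater than $5/2$. By Lemma 2 there are a sign $\epsilon$ and an interval $J$, either $[-\pi+\frac14,-\frac14]$ or $[\frac14,\pi-\frac14]$, such that

$$\epsilon(-1)^{k+1}\kappa_k\ge\sigma_0\qquad\text{when }\tau_k\in J.$$

Since $\chi$ and $\sin2\tau$ have period $\pi$, the two cases are treated alike. We take $J=[\frac14,\pi-\frac14]$. With $s_k=\epsilon(-1)^ky_k$ we obtain

$$s_{k+1}\ge(1+A_k)h(s_k)+\sigma_0\qquad(\tau_k\in J).\tag{5}$$

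At least $1/(2\omega)$ steps have $\tau_k\in[\pi/8,3\pi/8]$, and there $A_k\le-w^2/2$. If $s_k<0$ at such a step, then (2) and (5) give

$$s_{k+1}\ge(1-w^2/2)s_k+\sigma_0 .$$

If $s_k$ stayed negative through all these steps, (4) would give $|s_k|<\sigma_0$ well before the last one. The next term would then be positive, a contradiction. So some $s_k$ is nonnegative. By (5), all later terms with $\tau_k\in J$ are at least $\sigma_0$.

For $\tau_k\in[5\pi/8,7\pi/8]$ we have $A_k\ge w^2/2$. For $0<s\le w/4$,

$$(1+w^2/2)h(s)\ge(1+w^2/2)(1-3w^2/32)s\ge(1+w^2/4)s.$$

Since $h$ is increasing, (5) yields

$$s_{k+1}\ge(1+w^2/4)\min(s_k,w/4).$$

At least $1/(4\omega)$ steps have $\tau_k\in[5\pi/8,3\pi/4]$. By (4), $s_k\ge w/4$ whenever $\tau_k\in[3\pi/4,7\pi/8]$. At these steps

$$P_k\ge\frac{360}{17+o(1)}\ge20 .$$

Summing (3), we conclude that

$$R_l-R_0\ge20\cdot\frac\pi8-2\pi-o(1)=\frac\pi2-o(1)>1.\qquad\square$$

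**Lemma 5.** *The origin is an attracting fixed point of $\mathrm{id}-v$.*

*Proof.* It suffices to treat $K$. Let $R_0\ge R_*+7$ and $|y_0|\le\frac14$. Apply Lemma 4 repeatedly, subtracting $2\pi$ from $\tau$ after each application. Its second assertion applies every time except possibly the first. Hence $R_k\ge R_0-14$ for all $k$, and $R_k\to\infty$.

Lemma 3 now gives

$$|y_k|\le\max\big(|y_0|,\,3w(R_0-14)\big).$$

It also gives $y_k\to0$, since $w(R_k)\to0$. If $x_0=0$, then $x_k=0$ for all $k$, and $|y_k|$ decreases to $0$ by Lemma 3. □

We turn to the construction of the system. On $z=0$ we have $P=0$, so

$$E(x):=X(x,0)-x=\delta(|x|)\frac{x}{|x|},$$

where $\delta$ is smooth, flat at $0$, and positive for $r>0$. Put $\lambda=2+A$. We call a smooth vector field *admissible* if it has the form

$$\big(-E(x)+z^2a(x,z),\ \mu(x,z)z\big),\qquad\mu(x,0)=\lambda(x),\tag{6}$$

with $a$ and $\mu$ smooth, and has the same Taylor series at $0$ as $(0,z+h(z))$. The field $v_0$ is admissible by Lemma 1, since $X$ is even in $z$ and $Z$ is odd in $z$.

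**Lemma 6.** *There is a smooth map $g$ into $\mathbb R^4$, with $g-f_0$ flat at $0$, such that $V=Dg^\dagger g$ is admissible and $\|g(x,0)\|<1=\|g(0)\|$ for $x\ne0$.*

*Proof.* Put

$$q=\frac{2\delta}{1+\sqrt{1-4\delta^2}},\qquad \rho(r)=\exp\Big(-\int_0^rq\Big),\qquad c=\frac{1+A}{\rho(1-q\delta)},$$

so that $q/(1+q^2)=\delta$. As functions of $x$, both $\rho-1$ and $c-1$ are smooth and flat at $0$. Define

$$g(x,z)=(Q\,e(x),\,z),\qquad Q=\rho(|x|)+\tfrac12c(x)z^2 .$$

Then $g-f_0$ is flat at $0$, and $\|g(x,0)\|=\rho(|x|)<1$ for $x\ne0$.

Changing the sign of $z$ composes $g$ with a reflection. Hence the component $V^x$ is even in $z$ and $V^z$ is odd. The field $V$ is determined by the condition that $Dg\,V-g$ be orthogonal to the image of $Dg$.

On $z=0$ the radial, angular and vertical derivatives of $g$ are mutually orthogonal, and only the first has a nonzero inner product with $g$. So $V(x,0)$ is radial, with component

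$$\frac{\rho\rho'}{\rho^2+\rho'^2}=-\frac q{1+q^2}=-\delta .$$

Orthogonality to $\partial_zg=(cz\,e,1)$ gives

$$V^z=z+cz\,\big(Q-dQ(V)\big).$$

On $z=0$ we have $dQ(V)=\rho q\delta$, and therefore

$$\partial_zV^z(x,0)=1+c\rho(1-q\delta)=2+A .$$

Thus $V$ has the form (6). Its Taylor series is that of

$$Df_0^\dagger f_0=\Big(0,\ \frac{2z+z^3/2}{1+z^2}\Big)=(0,z+h(z)).\qquad\square$$

The next lemma is a normal form result of the kind proved by Takens [14]. We include a proof because we need a $C^\infty$ conjugacy with a prescribed Taylor series.

**Lemma 7.** *If $V_1$ and $V_2$ are admissible, there is a smooth local diffeomorphism $H$ such that $DH\,V_1=V_2\circ H$, $H(x,0)=(x,0)$, and $H-\mathrm{id}$ is flat at $0$.*

*Proof.* Take a field of the form (6). Multiply $E$, $a$, $\mu-2$ and $\lambda-2$ by a nonnegative radial cutoff in $x$, equal to $1$ near $0$ and with small support. We keep the same names, and use the same cutoff for both fields. On a thin strip $\mathbb R^2\times(-\varepsilon,\varepsilon)$ the reversed field

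$$\dot x=E(x)-z^2a(x,z),\qquad\dot z=-\mu(x,z)z$$

has bounded derivatives of all orders, and $\mu\ge1$. Let $(x_t,z_t)$, $t\ge0$, be its flow, so that $|z_t|\le\varepsilon e^{-t}$. Let $\phi_t$ be the flow of $E$.

We claim that every derivative of positive order of $(x_t,z_t)$, or of $\phi_{-t}$, with respect to the initial point is $O(e^{\eta t})$ for every $\eta>0$, uniformly in that point.

The radial component of $E$ is nonnegative and is flat at $0$. So $DE$ vanishes wherever $E$ does. By compactness of the support,

$$\|DE\|\le\eta+C_\eta|E| .$$

Almost everywhere, $\frac{d}{dt}|x_t|=|E(x_t)|+O(e^{-2t})$. Also, $x_t$ is constant unless it stays in a fixed disc. Hence $\int_0^\infty|E(x_t)|\,dt$ is uniformly bounded, and

$$\int_s^t\|DE(x_{t'})\|\,dt'\le\eta(t-s)+C'_\eta .$$

The matrix of the variational equation is $\operatorname{diag}(DE(x_t),-\mu)+O(e^{-t})$. Gronwall's inequality bounds its propagator from time $s$ to time $t$ by $C''_\eta e^{\eta(t-s)}$. Each higher derivative satisfies the same linear equation, with a forcing term which is a polynomial, with bounded coefficients, in derivatives of lower order. Variation of constants and induction prove the claim for $(x_t,z_t)$. The same argument applies to $\phi_{-t}$.

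From $z_t=z\exp(-\int_0^t\mu(x_s,z_s)\,ds)$ it follows that $z_t$ and all its derivatives are $O(e^{-t/2})$. Therefore

$$\xi(x,z)=\lim_{t\to\infty}\phi_{-t}(x_t)=x-\int_0^\infty z_t^2\,D\phi_{-t}(x_t)\,a(x_t,z_t)\,dt$$

is smooth, with bounded derivatives of every positive order. It satisfies $\xi(x,0)=x$ and $\xi(x_t,z_t)=\phi_t(\xi(x,z))$.

The function $\mu-\lambda\circ\xi$ vanishes on $z=0$. Write it as $z\,d(x,z)$, where $d$ is smooth and bounded with all its derivatives. Then

$$\nu(x,z)=z\exp\Big(-\int_0^\infty z_t\,d(x_t,z_t)\,dt\Big)$$

is smooth, and along the flow $\dot\nu=(-\mu+zd)\nu=-\lambda(\xi)\nu$.

The map $L=(\xi,\nu)$ fixes the plane $z=0$ pointwise and has $DL(0)=I$. It carries the given field to $(-E(x),\lambda(x)z)$. The origin is fixed by the flows, and the integrals may be differentiated under the integral sign. Hence the Taylor series of $L$ at $0$ depends only on that of the field. If $L_1$ and $L_2$ are obtained in this way from $V_1$ and $V_2$, then $H=L_2^{-1}\circ L_1$ has the required properties. □

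**Lemma 8.** *$Df_0(0)$ is an isometry onto its image, and $\alpha_1(f_0,0)=1/2$.*

*Proof.* The first assertion is clear, and $\|f_0(0)\|=1$. By Banach's theorem [2], the norm of a symmetric multilinear map on a Euclidean space is attained on the diagonal. So $\|D^kf_0(0)\|/k!$ is the maximum norm, on the unit sphere, of the homogeneous part of degree $k$ of $f_0$. For $k\ge2$ that part has norm

$$\frac{r^{k-2}}{(k-2)!}\left|\frac{z^2}2-\frac{r^2}{k(k-1)}\right|\le\max\left(\frac{z^2r^{k-2}}{2(k-2)!},\ \frac1{k!}\right).$$

For $k=2$ the maximum is exactly $1/2$. On the sphere, $z^2r\le\frac12$, and $z^2r^{k-2}\le\frac14$ for $k\ge4$. Since $j!\ge2^{j-1}$, the bound is at most $2^{1-k}$ for all $k\ge3$. □

*Proof of Theorem 1.* Apply Lemma 7 with $V_1=v_0$ and $V_2=V$, and put

$$f_1=g\circ H\circ B .$$

If $C$ is injective and $M$ is invertible, then $(CM)^\dagger=M^{-1}C^\dagger$. Consequently

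$$Df_1^\dagger f_1=(DB)^{-1}\big((DH)^{-1}(V\circ H)\big)\circ B=(DB)^{-1}(v_0\circ B)=v .$$

By Lemma 5 the origin is attracting for $N_{f_1}$. On the surface $S=\{z=-b(x)\}$ we have $f_1=g(x,0)$, which gives 2). The difference $f_1-f_0$ is flat at $0$, so 3) follows from Lemma 8 and $N_{f_0}(x,z)=(x,-h(z))$.

It remains to make the map analytic away from $0$. The basin $\Omega$ of the origin for $N_{f_1}$ is open. By stability and compactness, the iterates converge uniformly on its compact subsets. Hence

$$\mathcal L(p)=\sum_{j\ge0}2^{-j}\sup_{k\ge j}|N_{f_1}^k(p)|$$

is continuous on $\Omega$. It satisfies $\mathcal L(0)=0$ and $\mathcal L(p)\ge|p|$. For $p\ne0$ the suprema start from a positive value and decrease to $0$, so $\mathcal L(N_{f_1}(p))<\mathcal L(p)$.

Let $U\subset\Omega$ be a small open ball about $0$. Consider the following conditions on a map $f$ at a point $p\in U\setminus\{0\}$:

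- $Df(p)$ is injective and $N_f(p)\in\Omega$;
- $\mathcal L(N_f(p))<\mathcal L(p)$;
- $\|f(p)\|<1$ if $p\in S$.

They are open conditions on $(p,f(p),Df(p))$, and $f_1$ satisfies them. So there is a continuous function $\varepsilon$ on $U\setminus\{0\}$, with $0<\varepsilon(p)\le e^{-1/|p|}$, such that they hold whenever $f$ and $Df$ are within $\varepsilon(p)$ of $f_1$ and $Df_1$ at $p$.

Whitney's approximation theorem [15] provides a real analytic $f$ on $U\setminus\{0\}$ with

$$\|D^k(f-f_1)(p)\|<\varepsilon(p)\qquad\text{for all }0\le k\le1/\varepsilon(p).$$

The difference $f-f_1$ extends to a smooth map which is flat at $0$. Thus $f$ satisfies 2) and 3). It satisfies 1) because $\mathcal L$ is a strict Lyapunov function for $N_f$. □

*Remark 2.* The origin is unstable for $N_g$, since $N_g(x,0)=(x+E(x),0)$. The systems $g$ and $f_1$ differ only by the change of unknowns $H\circ B$. So a change of unknowns with the Taylor series of the identity can turn an unstable fixed point of Newton's method into an attracting one.

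## III. THE PROOFS OF THEOREMS 2 AND 3

For an isolated fixed point $\zeta$ of a continuous map $N$, let $\operatorname{ind}(N,\zeta)$ be the local degree of $\mathrm{id}-N$ at $\zeta$. We use the theorem of Zabreiko and Krasnosel'skii [16] and Steinlein [13]: if $q$ is prime and $\zeta$ is an isolated fixed point of $N^q$, then

$$\operatorname{ind}(N^q,\zeta)\equiv\operatorname{ind}(N,\zeta)\pmod q.$$

The following consequence is classical.

**Lemma 9.** *An attracting fixed point of a continuous map in $\mathbb R^n$ has index $1$.*

*Proof.* Take a closed ball about $\zeta$ in its basin. For all large $q$, the map $N^q$ sends the ball into its interior, and its only fixed point there is $\zeta$. Thus $\operatorname{ind}(N^q,\zeta)=1$. It follows that $\operatorname{ind}(N,\zeta)\equiv1$ modulo every large prime. □

*Proof of Theorem 2.* Put $\Phi=F/2$ and $G=Df^*Df$, so that $N_f=\mathrm{id}-G^{-1}\nabla\Phi$. An affine change of unknowns conjugates $N_f$. For 1) and 2) we may therefore assume that $\zeta=0$ and $G(0)=I$. Then $DN_f(0)=I-D^2\Phi(0)$ is symmetric. Stability excludes eigenvalues of modulus greater than $1$, so

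$$0\le D^2\Phi(0)\le2I .$$

Since $0$ is attracting, it is an isolated zero of $\nabla\Phi$.

Suppose that $-1$ is not an eigenvalue of $DN_f(0)$. Then $D^2\Phi(0)<2I$. For $p\ne0$ near $0$, put $s=G(p)^{-1}\nabla\Phi(p)\ne0$. We have

$$\Phi(N_f(p))-\Phi(p)=-|s|^2+\tfrac12D^2\Phi(0)(s,s)+o(|s|^2)<0 .$$

A Newton sequence starting close enough to $0$ stays in the region where this holds, and it converges to $0$. Hence $\Phi(p)>\Phi(0)$, contrary to the hypothesis. This proves 1).

If $D^2\Phi(0)$ has trivial kernel, then $0$ is a strict local minimum. Suppose that the kernel is a line. Use a coordinate $x$ on this line and coordinates $z$ on its orthogonal complement. Near $0$, the function $\Phi$ is strongly convex in $z$, with a unique minimizer $z=\psi(x)$ of class $C^1$. Put $\varphi(x)=\Phi(x,\psi(x))$. Then $\varphi'(x)=\partial_x\Phi(x,\psi(x))$ vanishes only at $0$. Consider the homotopy

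$$\Big(\partial_x\Phi(x,\psi(x)+ty),\ \ (1-t)y+t\,\partial_z\Phi(x,\psi(x)+y)\Big),\qquad0\le t\le1 .$$

It has no zero near the origin other than the origin itself. Indeed, the second component has positive inner product with $y$ when $y\ne0$, and the first equals $\varphi'(x)$ when $y=0$. Therefore $\nabla\Phi$ and $\varphi'$ have the same local degree.

Since $G$ is positive definite, this degree is $\operatorname{ind}(N_f,0)$, which is $1$ by Lemma 9. In one variable this means that $x\varphi'(x)>0$ for small $x\ne0$. So $0$ is a strict local minimum of $\varphi$, and hence of $\Phi$. This contradiction proves 2).

Assertions 1) and 2) give $n\ge3$. In the original coordinates,

$$DN_f(\zeta)=-\big(Df(\zeta)^*Df(\zeta)\big)^{-1}\sum_if_i(\zeta)D^2f_i(\zeta).$$

This operator has spectral radius $1$ and norm at most $\|Df(\zeta)^\dagger\|^2\|f(\zeta)\|\,\|D^2f(\zeta)\|$, which proves the inequality in 3). In particular $f(\zeta)\ne0$. Since $f(\zeta)$ is orthogonal to the image of $Df(\zeta)$, we have $m>n$. □

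*Proof of Theorem 3.* The condition is necessary by Theorem 2. Conversely, let $m>n\ge3$ and take $f$ from Theorem 1. For $p\in\mathbb R^3$ near $0$ and $p'\in\mathbb R^{n-3}$, put

$$\tilde f(p,p')=(f(p),\,p',\,0)\in\mathbb R^4\times\mathbb R^{n-3}\times\mathbb R^{m-n-1}.$$

Then $N_{\tilde f}(p,p')=(N_f(p),0)$, so the origin is attracting. At every other point of $S\times\{0\}$ the residual is smaller than at the origin. □

## REFERENCES

[1] Absil, P.-A., and K. Kurdyka, *On the Stable Equilibrium Points of Gradient Systems*, Systems Control Lett. **55**, 573–577 (2006).

[2] Banach, S., *Über homogene Polynome in $(L^2)$*, Studia Math. **7**, 36–44 (1938).

[3] Berger, P., N. Gourmelon, and M. Helfter, *Every Diffeomorphism is a Total Renormalization of a Close to Identity Map*, arXiv:2210.09064 (2022).

[4] Damian, A., E. Nichani, and J. D. Lee, *Self-Stabilization: The Implicit Bias of Gradient Descent at the Edge of Stability*, in: International Conference on Learning Representations (2023).

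[5] Dedieu, J. P., *Points Fixes, Zéros et la Méthode de Newton*, Mathématiques et Applications 54, Springer (2006).

[6] Dedieu, J. P., and M.-H. Kim, *Newton's Method for Analytic Systems of Equations with Constant Rank Derivatives*, J. Complexity **18**, 187–209 (2002).

[7] Dedieu, J. P., and M. Shub, *Newton's Method for Overdetermined Systems of Equations*, Math. Comp. **69**, 1099–1115 (2000).

[8] Ferreira, O. P., M. L. N. Gonçalves, and P. R. Oliveira, *Local Convergence Analysis of the Gauss-Newton Method under a Majorant Condition*, J. Complexity **27**, 111–125 (2011).

[9] Josz, C., and L. Lai, *Lyapunov Stability of the Subgradient Method with Constant Step Size*, arXiv:2211.14850 (2022).

[10] Li, J., *Nonminimizing Attraction of Stochastic Subgradient Methods on Semialgebraic Functions*, arXiv:2610.11298 (2026).

[11] Mascarenhas, W. F., *The Divergence of the BFGS and Gauss Newton Methods*, arXiv:1309.7922 (2013).

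[12] Neishtadt, A. I., *Persistence of Stability Loss for Dynamical Bifurcations I*, Differential Equations **23**, 1385–1391 (1987).

[13] Steinlein, H., *Ein Satz über den Leray-Schauderschen Abbildungsgrad*, Math. Z. **126**, 176–208 (1972).

[14] Takens, F., *Partially Hyperbolic Fixed Points*, Topology **10**, 133–147 (1971).

[15] Whitney, H., *Analytic Extensions of Differentiable Functions Defined in Closed Sets*, Trans. Amer. Math. Soc. **36**, 63–89 (1934).

[16] Zabreiko, P. P., and M. A. Krasnosel'skii, *Iterations of Operators, and Fixed Points*, Dokl. Akad. Nauk SSSR **196**, 1006–1009 (1971).
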